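# A Cubic Newton–Schulz Iteration on Every Compact Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Schulz iteration is a cubic polynomial map that fixes the Stiefel manifold and squares the distance to it. One such step can replace the retraction in Riemannian gradient descent. We prove that every compact manifold defined by regular polynomial constraints has an isometric lift with a cubic iteration of this kind, and that degree two is never possible. The same lift has a quartic iteration that also matches the nearest-point projection up to a quadratic error. We characterize when this stronger property holds in degree three for an embedding in a sphere. It does for every compact homogeneous Riemannian manifold. It fails in every embedding of an orientable surface of genus at least two, or of a negatively curved manifold of dimension at least three. Hence the universal degrees three and four are both optimal. Finally, one iteration per gradient step gives $O(\epsilon^{-2})$ complexity and local linear convergence on all these lifts.

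**Keywords:** Riemannian optimization, infeasible methods, Newton–Schulz iteration, isometric embedding, uniruled variety

## 1 Introduction

This paper concerns the problem
$$
\min_{x\in\mathcal M}f(x),\qquad \mathcal M=\{x\in\mathbb R^n:c(x)=0\},\tag{1}
$$
where $c$ is a polynomial map, $\mathcal M$ is a compact manifold of dimension $d\ge1$, and $\mathrm Dc$ has rank $n-d$ on $\mathcal M$. We call such a set a *constraint manifold*. By the Nash–Tognoli theorem [1, Chapter 14], every compact smooth manifold without boundary is diffeomorphic to one.

Feasible methods return to $\mathcal M$ after each step by a retraction [2]. On the Stiefel manifold, the polar retraction is the limit of the Newton–Schulz iteration $Z\mapsto\frac12Z(3I-Z^TZ)$ [3]. Liu et al. [4] and Javaloy and Vergari [5] take a single step of this iteration, and Xiong et al. [6] use the iteration in a second-order method. Su and Huang [7] proved that one step is compatible with a line search. They obtained a complexity exponent arbitrarily close to $8/3$ and local linear convergence, and left other constraints for future work.

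For general constraints, the Newton retraction [8] and the landing method [9] solve a linear system at each step. Retractions by alternating projections [10] require projections onto simpler sets. Xiao et al. [11] introduced constraint dissolving operators, which fix $\mathcal M$ and remove the infeasibility to first order. Their operators are polynomial for several matrix manifolds and use a pseudoinverse in general. Ulm's device of carrying an approximate inverse [12] removes the division, but raises the degree.

This leaves the question of which manifolds have an iteration of the same degree as Newton–Schulz. In fixed coordinates, the least degree can be arbitrarily large (Section 5). We therefore allow auxiliary variables, that is, a lift of $\mathcal M$ to a larger space. Our contributions are the following.

- Every constraint manifold has an isometric lift with a **cubic** Newton–Schulz map (Theorem 3.4). No compact manifold has a quadratic one (Proposition 3.7).
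- The same lift has a **quartic** map that is *orthogonal*, meaning that it agrees with the nearest-point projection up to a quadratic error (Theorem 3.4).
- For embeddings in spheres, we give a necessary and sufficient condition on the metric for an orthogonal cubic map to exist (Theorem 3.5). Every compact homogeneous Riemannian manifold satisfies it (Theorem 3.6).
- Orthogonal cubic maps have a topological obstruction (Theorem 3.8). Among closed orientable surfaces, exactly the sphere and the torus have embeddings that admit them.
- One step of any of these maps suffices for gradient descent with $O(\epsilon^{-2})$ complexity. The line search needs no penalty and no constants of $f$ (Theorems 4.1 and 4.2).

These results determine degrees, not running times. We do not bound the dimension of the isometric lift.

The proofs draw on several earlier ideas. Lemma 3.2 is a polynomial version of Nash's embedding theorem, and it uses his spirals and his decomposition of a metric [13]. Theorem 3.3 is related to Wahl's work on the square of the ideal of a sufficiently ample embedding [14]. The degree condition in Theorem 3.5 also occurs in the theory of polynomial diffusions [15].

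Section 2 fixes notation. Section 3 determines the least degrees, and Section 4 analyzes the optimization algorithm. Section 5 treats flag manifolds, and Section 6 concludes. Two lemmas are proved in the Appendix.

## 2 Notation and preliminaries

Norms are Euclidean, and spheres are centered at the origin. For a compact smooth submanifold $\mathcal M$, let $\delta(y)=\operatorname{dist}(y,\mathcal M)$. The nearest-point projection $\mathrm P$ is smooth near $\mathcal M$.

**Definition 2.1.** A polynomial map $\Psi:\mathbb R^n\to\mathbb R^n$ is a *Newton–Schulz map* (NS map) for $\mathcal M$ if
$$
\Psi(x)=x\quad\text{and}\quad\operatorname{range}\mathrm D\Psi(x)\subset\mathrm T_x\mathcal M\qquad\text{for all }x\in\mathcal M .
$$
Then $\mathrm D\Psi(x)$ is a projector onto $\mathrm T_x\mathcal M$. The map is *orthogonal* if this projector is orthogonal for all $x\in\mathcal M$.

By Taylor expansion at $\mathrm P(y)$, the range condition is equivalent to $\delta(\Psi(y))=O(\delta(y)^2)$. Orthogonality is equivalent to $\Psi(y)=\mathrm P(y)+O(\delta(y)^2)$. The classical iteration is an orthogonal cubic NS map.

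A *lift* of a constraint manifold is a rational map $F$ without poles on $\mathcal M$ such that $\Lambda F(x)=x$ on $\mathcal M$ for some linear map $\Lambda$. Problem (1) is equivalent to minimizing $f\circ\Lambda$ over $F(\mathcal M)$. If $F$ is polynomial, then $F(\mathcal M)$ is the constraint manifold with equations $c(\Lambda y)=0$ and $y=F(\Lambda y)$.

Let $\mathcal R$ be the algebra of restrictions of polynomials to $\mathcal M$, and let $\mathcal R_j$ consist of the restrictions of those of degree at most $j$. Let $\mathcal S$ be the space of symmetric tensor fields $\sum h_{il}\,dx_i\,dx_l$ on $\mathcal M$ with $h_{il}=h_{li}\in\mathcal R$. For a tuple $F$ of functions, write $|dF|^2=\sum_i dF_i^2$.

For a Riemannian metric $g$, not necessarily the induced one, put $\Gamma(a,b)=g(\operatorname{grad}a,\operatorname{grad}b)$. We call $g$ *polynomial* if $g\in\mathcal S$ and $\Gamma(\mathcal R,\mathcal R)\subset\mathcal R$. In that case
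$$
\Pi_{jl}=\sum_i\Gamma(x_j,x_i)\,g_{il}\tag{2}
$$
is a polynomial matrix that projects onto $\mathrm T_x\mathcal M$ at each $x\in\mathcal M$. If $F$ is an isometric embedding, the orthogonal tangent projector of $F(\mathcal M)$ has entries $\Gamma(F_i,F_l)$.

The following known results are used in Section 3. A point $e$ of a real vector space is *algebraically interior* to a set if, for each vector $v$, the set contains $e+\varepsilon v$ for all small $|\varepsilon|$.

**Lemma 2.2.**
(i) (Schmüdgen [16].) Every element of $\mathcal R$ that is positive on the constraint manifold $\mathcal M$ is a sum of squares in $\mathcal R$.

(ii) (Separation [17, Chapter III].) Let $\mathcal C$ be a convex cone with an algebraically interior point $e$, and let $v\notin\mathcal C$. There is a linear functional $L$ with $L\ge0$ on $\mathcal C$, $L(e)>0$ and $L(v)\le0$.

**Lemma 2.3.** Let $Y$ be a nonsingular irreducible complex projective variety of dimension $d$, with canonical class $K_Y$.

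(i) (Miyaoka–Mori [18].) If a general point of $Y$ lies on an irreducible curve $C$ with $K_Y\cdot C<0$, then $Y$ is uniruled, that is, covered by rational curves.

(ii) (Comessatti for $d=2$, Viterbo and Eliashberg for $d\ge3$; see [19, 20].) Let $Y$ be uniruled and defined over $\mathbb R$. If $d=2$, every orientable component of $Y(\mathbb R)$ is a sphere or a torus. If $d\ge3$, no component of $Y(\mathbb R)$ admits a metric of negative sectional curvature.

## 3 Newton–Schulz iterations of least degree

### 3.1 Existence in Degrees Three and Four

Lemma 3.1 is a standard consequence of nonsingularity. It is used in Theorem 3.3 and proved in Appendix 7.1.

**Lemma 3.1.** Let the components of $c$ generate the ideal of a constraint manifold $\mathcal M$. Let $\Pi$ be a polynomial matrix that projects onto $\mathrm T_x\mathcal M$ at each $x\in\mathcal M$. Then $I-\Pi=A\,\mathrm Dc$ on $\mathcal M$ for some polynomial matrix $A$.

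Lemma 3.2 supplies the isometric lifts in Theorems 3.4 and 3.5. It is proved in Appendix 7.2.

**Lemma 3.2.** Let $g$ be a polynomial metric on a constraint manifold contained in the unit sphere. There are $j\ge1$ and a finite tuple $F$ whose components span $\mathcal R_j$, such that $\|F\|^2=1$ and $|dF|^2=g$.

Lemma 3.1 gives an NS map $y\mapsto y-A(y)c(y)$ of uncontrolled degree. Theorem 3.3 shows that passing to a tensor power lowers the degree to three.

**Theorem 3.3.** Let $\mathcal M$ be a constraint manifold in the unit sphere on which some linear function equals $1$. Suppose that its orthogonal tangent projector $\Pi_x$ is a polynomial in $x$ of degree at most $s$. Put $\iota(x)=x^{\otimes m}$ and $E=\operatorname{span}\iota(\mathcal M)$. For all large $m$, the manifold $\iota(\mathcal M)\subset E$ has

1. an NS map of degree at most three;
2. an orthogonal NS map of degree at most four, and of degree at most three if $s\le2$.

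*Proof.* Take $A$ and $c$ from Lemma 3.1, and let $m\ge\deg A+\deg c+s+2$. Since $1$ is the restriction of a linear function, each $u\in\mathcal R_m$ equals $\hat u\circ\iota$ for a unique linear functional $\hat u$ on $E$. Consequently, each $u\in\mathcal R_{jm}$ equals $[u]\circ\iota$ for some polynomial $[u]$ on $E$ of degree at most $j$.

The vectors $\iota(z)$ span $E$. Hence the derivative of a polynomial $G$ at the points of $\iota(\mathcal M)$ is determined by
$$
\partial G(x,z)=\mathrm DG(\iota(x))[\iota(z)],\qquad x,z\in\mathcal M .
$$
Let $\mathcal K_k$ be the vector space of the functions $\partial G$ with $\deg G\le k$ and $G=0$ on $\iota(\mathcal M)$.

**Step 1: a supply of derivatives.** Let $k\ge3$ and $e\le m$. Let $q\in\mathcal R_e\otimes\mathcal R_e$ satisfy $q(x,z)=q(z,x)$ and $q(x,x)=0$. We claim that
$$
q(x,z)\,p(x)\,b(z)\in\mathcal K_k\qquad\text{for all }p\in\mathcal R_{(k-1)m-e},\ b\in\mathcal R_{m-e}.\tag{3}
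$$
For $a,b\in\mathcal R_{m-e}$, the function
$$
q(x,z)\big(a(x)b(z)+b(x)a(z)\big)
$$
is a symmetric element of $\mathcal R_m\otimes\mathcal R_m$ that vanishes on the diagonal. It therefore equals $\partial Q_{ab}$ for a quadratic form $Q_{ab}$ vanishing on $\iota(\mathcal M)$.

It suffices to prove (3) when $p$ is a monomial. Factor it as $p=aa'a''$ with $a,a'\in\mathcal R_{m-e}$ and $a''\in\mathcal R_{(k-3)m+e}$, and set
$$
G=\tfrac12\big([a'a'']\,Q_{ab}+[aa'']\,Q_{a'b}-[ba'']\,Q_{aa'}\big).
$$
The bracketed functions belong to $\mathcal R_{(k-2)m}$, so $\deg G\le k$. The three quadratic forms vanish on $\iota(\mathcal M)$, so only their derivatives contribute to $\partial G$. The terms containing $a(z)$ cancel, as do those containing $a'(z)$. What remains is $q(x,z)p(x)b(z)$, which proves (3).

**Step 2: the cubic map.** For $x\in\mathcal M$, define a linear map $T_x$ on $E$ by
$$
T_x\iota(z)=\mathrm D\iota(x)[\Pi_x(z-x)].
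$$
This is well defined because $z$ and $1$ are linear functions of $\iota(z)$. Differentiating in $z$ at $z=x$ shows that $T_x$ is a projector onto the tangent space of $\iota(\mathcal M)$.

Let $u$ be a polynomial of degree at most $m$. Using $I-\Pi=A\,\mathrm Dc$ and $c(x)=c(z)=0$, we get
$$
\begin{aligned}
\hat u\big((I-T_x)\iota(z)\big)={}&u(x)+\big\{u(z)-u(x)-\mathrm Du(x)(z-x)\big\}\\
&-\mathrm Du(x)A(x)\big\{c(z)-c(x)-\mathrm Dc(x)(z-x)\big\}.
\end{aligned}\tag{4}
$$
The first term is $\partial G$ for $G=\hat u\cdot(\hat1-1)$, so it lies in $\mathcal K_3$. The expressions in braces are Taylor remainders. Hence the rest of (4) is a sum of terms
$$
(z_i-x_i)(z_l-x_l)\,p(x)\,b(z),\qquad \deg b\le m-2,\quad\deg p\le2m-2 .
$$
These lie in $\mathcal K_3$ by (3) with $e=2$.

Thus there is a polynomial $G_u$ of degree at most three that vanishes on $\iota(\mathcal M)$ and satisfies $\mathrm DG_u(\iota(x))=\hat u\circ(I-T_x)$. Let $u$ run over a basis of $\mathcal R_m$, and define $\Psi$ by $\hat u\circ\Psi=\hat u-G_u$. Then $\Psi$ fixes $\iota(\mathcal M)$ and $\mathrm D\Psi(\iota(x))=T_x$. This proves part 1.

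**Step 3: the orthogonal correction.** For $v,w\in\mathrm T_x\mathcal M$, we have
$$
\langle\iota(z),\mathrm D\iota(x)v\rangle=m\langle x,z\rangle^{m-1}\langle z,v\rangle,\qquad
\langle\mathrm D\iota(x)v,\mathrm D\iota(x)w\rangle=m\langle v,w\rangle.\tag{5}
$$
So the orthogonal tangent projector is given by $O_x\iota(z)=\langle x,z\rangle^{m-1}\mathrm D\iota(x)[\Pi_xz]$. Since $\Pi_xx=0$,
$$
\hat u\big((O_x-T_x)\iota(z)\big)=\big(\langle x,z\rangle^{m-1}-1\big)\,\mathrm Du(x)\Pi_xz .
$$
Apply (3) with $q=\langle x,z\rangle^{m-1}-1$ and $e=m-1$. Here $b$ is linear and $\deg p\le m-1+s$. The right side therefore lies in $\mathcal K_k$ whenever $s\le(k-3)m+2$. This holds for $k=4$, and for $k=3$ if $s\le2$. Adding the corresponding polynomials to the components of $\Psi$ changes its derivative from $T_x$ to $O_x$ and preserves its values on $\iota(\mathcal M)$. ∎

Theorem 3.4 is the main existence result.

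**Theorem 3.4.** Every constraint manifold has an isometric lift whose image is a constraint manifold with an NS map of degree at most three and an orthogonal NS map of degree at most four. In particular, every compact smooth manifold without boundary has an embedding with such maps.

*Proof.* Let $g=\sum dx_i^2$ be the induced metric. On $\mathcal M$, the matrix $S=\mathrm Dc^T\mathrm Dc$ is positive semidefinite with kernel $\mathrm T_x\mathcal M$. Its characteristic polynomial is $t^d\chi_x(t)$, where $\chi_x$ has coefficients in $\mathcal R$ and $\chi_x(0)\ne0$. The orthogonal tangent projector is $\chi_x(S)/\chi_x(0)$.

Adjoin the variable $w$ and the constraint $w\chi_x(0)=1$, and keep the metric $g$. On this new constraint manifold, the functions $\Gamma(x_i,x_l)$ are polynomial. Since $dw=-w^2\,d(\chi_x(0))$, the metric $g$ is polynomial.

For small $\eta>0$, Lemma 2.2(i) gives a polynomial tuple $b$ with $\eta^2\|(x,w)\|^2+\|b\|^2=1$. The lift $(\eta x,\eta w,b)$ lies in the unit sphere and does not change the algebra of polynomial functions.

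Now apply Lemma 3.2. The components of $F$ span a space containing $1$ and the previous coordinates, so $F$ is an isometric lift. The entries $\Gamma(F_i,F_l)$ of its orthogonal tangent projector are polynomials in $F$. Theorem 3.3 therefore applies to its image. By (5), the lift $m^{-1/2}F^{\otimes m}$ is isometric. Rescaling preserves the degree and the orthogonality of NS maps. ∎

**Remark 1.** Steps 1 and 2 use neither the sphere nor the orthogonality of $\Pi$. If isometry is not required, they construct the cubic map explicitly on the lift by all monomials in $(x,w)$ of degree at most $m$.

### 3.2 Orthogonal Iterations of Degree Three

Theorem 3.5 characterizes the metrics for which the quartic map can be replaced by a cubic one.

**Theorem 3.5.** For a compact Riemannian manifold $(\mathcal M,g)$, the following are equivalent.

(a) It is isometric to a constraint manifold in a sphere that has an orthogonal NS map of degree at most three.

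(b) It can be embedded, not necessarily isometrically, as a constraint manifold in a sphere so that $g\in\mathcal S$ and $\Gamma(x_i,x_l)\in\mathcal R_2$ for all $i,l$.

*Proof.* Under (a), we have $g=\sum dx_i^2$ and $\Gamma(x_i,x_l)=\mathrm D\Psi(x)_{il}$. This gives (b).

Assume (b), and rescale the coordinates so that the sphere has radius one. The metric is polynomial, so Lemma 3.2 gives an isometric lift $F$ whose components span $\mathcal R_j$. By the chain rule, $\Gamma(F_i,F_l)\in\mathcal R_{2j}$. This space is spanned by products of two elements of $\mathcal R_j$. The orthogonal tangent projector of $F(\mathcal M)$ is thus quadratic, and Theorem 3.3 gives (a) for $m^{-1/2}F^{\otimes m}$. ∎

Theorem 3.6 covers Stiefel, Grassmann and flag manifolds with any invariant metric, and compact Lie groups with any left-invariant metric.

**Theorem 3.6.** Every compact connected homogeneous Riemannian manifold satisfies the conditions of Theorem 3.5.

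*Proof.* Write $\mathcal M=G/H$, where $G$ is the isometry group, realized as a closed group of orthogonal matrices. Let $W_j$ be the space of functions on $G$ given by polynomials of degree at most $j$. Let $V_j\subset C^\infty(\mathcal M)$ be its subspace of right $H$-invariant functions.

The space $W_j$ is invariant under left and right translations. By the Peter–Weyl theorem, $V_j$ is therefore a sum of full isotypic components of $L^2(\mathcal M)$. Hence the Laplacian $\Delta$ of $g$ preserves $V_j$, and
$$
2\Gamma(a,b)=\Delta(ab)-a\Delta b-b\Delta a\in V_{2j}\qquad\text{for }a,b\in V_j.\tag{6}
$$

By Hilbert's finiteness theorem for invariants, the graded algebra $\bigoplus_jV_j$ is finitely generated. So there is a $j$ such that, for every $i$, products of $i$ elements of $V_j$ span $V_{ij}$. The union of these spaces is $C^1$-dense in $C^\infty(\mathcal M)$. An $L^2$-orthonormal basis of $V_j$ therefore embeds $\mathcal M$ as an orbit of an orthogonal representation.

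This orbit lies in a sphere. It is a real algebraic set because invariant polynomials separate the orbits of a compact group, and it is nonsingular by homogeneity. In these coordinates $\mathcal R_2=V_{2j}$, so (6) gives the degree condition.

Finally, $\mathcal S$ is uniformly dense in the continuous symmetric tensor fields and is preserved by averaging over $G$. The invariant fields form a finite-dimensional space, so all of them lie in $\mathcal S$. In particular, $g\in\mathcal S$. ∎

### 3.3 Lower Bounds on the Degree

We first show that degree three cannot be lowered.

**Proposition 3.7.** A compact submanifold with at least two points has no NS map of degree at most two.

*Proof.* Let $x,z\in\mathcal M$ be at maximal distance. Then $z-x$ is orthogonal to both tangent spaces. An NS map of degree at most two would give
$$
z-x=\Psi(z)-\Psi(x)=\tfrac12\big(\mathrm D\Psi(x)+\mathrm D\Psi(z)\big)(z-x)\in\mathrm T_x\mathcal M+\mathrm T_z\mathcal M .
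$$
This forces $z=x$, a contradiction. ∎

Theorem 3.8 shows that degree four cannot be lowered in Theorem 3.4. It applies to all smooth embeddings, so no choice of coordinates or metric avoids it.

**Theorem 3.8.** Let $\mathcal M\subset\mathbb R^n$ be a compact connected smooth submanifold of dimension $d\ge2$ with an orthogonal NS map of degree at most three. Then $\mathcal M$ is diffeomorphic to a component of the real locus of a nonsingular projective uniruled variety of dimension $d$. In particular:

1. if $d=2$ and $\mathcal M$ is orientable, it is a sphere or a torus;
2. if $d\ge3$, it admits no metric of negative sectional curvature.

*Proof.* Let $X\subset\mathbb C^n$ be the Zariski closure of $\mathcal M$, and put $\Pi=\mathrm D\Psi$.

**Step 1: $X$ is nonsingular.** Near a point of $\mathcal M$, choose $n-d$ components of $y-\Psi(y)$ with independent differentials. They define a complex $d$-manifold whose real points coincide locally with $\mathcal M$. A polynomial vanishing on $\mathcal M$ vanishes on this complex manifold, which therefore coincides locally with $X$. Thus $\mathcal M$ is real analytic and open in $X(\mathbb R)$. Since $\mathcal M$ is connected, $X$ is irreducible of dimension $d$.

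The identities $\Pi^2=\Pi=\Pi^T$ and $\operatorname{trace}\Pi=d$ extend from $\mathcal M$ to $X$. At every $y\in X$, the Zariski tangent space lies in $\ker(I-\Pi(y))$, which has dimension $d$. Hence $X$ is nonsingular and $\mathrm T_yX=\operatorname{range}\Pi(y)$.

**Step 2: a squared volume form.** Let the columns of $B$ be a basis of $\mathrm T_yX$. Since $\Pi$ is a symmetric projector, $B^TB$ is invertible and $\Pi=B(B^TB)^{-1}B^T$. For a set $J$ of $d$ indices, let $dy_J$ be the corresponding wedge product on $X$. Put
$$
\theta=\sum_J(dy_J)^{\otimes2}.
$$
By the Cauchy–Binet formula, the value of $\theta$ on $B$ is $\det(B^TB)\neq0$. So $\theta$ is a nowhere vanishing regular section of $K_X^{\otimes2}$. The formula for $\Pi$ also gives
$$
(dy_J)^{\otimes2}=\det(\Pi_{JJ})\,\theta,\qquad\deg\det(\Pi_{JJ})\le2d.\tag{7}
$$

**Step 3: poles at infinity.** By resolution of singularities [21], there are a nonsingular projective variety $Y$ and a birational morphism $\pi$ from $Y$ onto the projective closure of $X$. Both are defined over $\mathbb R$, and $\pi$ is an isomorphism over $X$. Let $H=\sum m_jD_j$ be the pullback of the hyperplane at infinity. The divisor of $\theta$ has the form $\sum n_jD_j$ and represents $2K_Y$.

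The number $H^{d-1}\cdot D_j$ is positive if $\dim\pi(D_j)=d-1$, and zero otherwise. It is positive for some $j$, because $H^d>0$.

Fix any such $j$. At a general point of $D_j$ there are local coordinates $(t,w)$ in which
$$
D_j=\{t=0\},\qquad y=t^{-m_j}a(t,w),
$$
where $a$ is holomorphic, $a(0,w)\ne0$, and $w\mapsto[a(0,w)]$ is an immersion into projective space. The vectors $a,\partial_{w_1}a,\dots,\partial_{w_{d-1}}a$ are then independent at $t=0$. Moreover,
$$
\partial_ty=-m_jt^{-m_j-1}(a+O(t)),\qquad\partial_{w_i}y=t^{-m_j}\partial_{w_i}a .
$$
So some $dy_J$ has a pole of order exactly $m_jd+1$ along $D_j$. The pole of $\det(\Pi_{JJ})$ has order at most $2m_jd$. By (7),
$$
n_j\le-2(m_jd+1)+2m_jd=-2 .
$$

It follows that $K_Y\cdot H^{d-1}<0$. By Bertini's theorem, the preimages of general linear spaces of codimension $d-1$ are irreducible curves of class $H^{d-1}$. They pass through a general point of $Y$, so $Y$ is uniruled by Lemma 2.3(i). Finally, $\mathcal M$ is compact, connected and open in $Y(\mathbb R)$, so it is a component. Lemma 2.3(ii) gives the two remaining statements. ∎

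**Remark 2.** The sphere $\mathrm{St}(1,3)$ and the torus $\mathrm{St}(1,2)\times\mathrm{St}(1,2)$ carry the classical iteration. Over all embeddings of a closed orientable surface, the least degree of an orthogonal NS map is therefore three in genus $0$ and $1$, and four in every higher genus.

## 4 Gradient descent on a compact manifold with one Newton–Schulz iteration

The analysis in [7] uses the fact that the classical iteration converges to the nearest point. Our maps need not do so. We give an algorithm, modeled on that of [7], whose analysis uses only Definition 2.1.

Let $\Psi$ be an NS map for a compact manifold $\mathcal M$. Choose $\rho\in(0,1]$ and $K>0$, depending only on $\mathcal M$ and $\Psi$, so that $\mathrm P$ is smooth on $U=\{y:\delta(y)\le2\rho\}$ and
$$
\delta(\Psi(y))\le K\delta(y)^2\ \text{ on }U,\qquad 8K\rho\le1.\tag{8}
$$
Then $\Psi(U)\subset U$, and $\|y-\Psi(y)\|\ge\delta(y)/2$ on $U$. We assume that $\nabla f$ is Lipschitz on a neighborhood of $U$.

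**Algorithm 1.** *Input:* $x_0$ with $\delta(x_0)\le\rho$; scalars $\sigma,\lambda\in(0,1)$ and $0<\alpha_-\le\alpha_+$. Set $S_0=0$. For $k=0,1,\dots$:

1. Set $h_k=\mathrm D\Psi(x_k)^T\nabla f(x_k)$ and $v_k=\mathrm D\Psi(x_k)h_k$.
2. Choose any $\beta_k\in[\alpha_-,\alpha_+]$. Set $t_k=\rho/\sqrt{1+S_k}$ and $\bar\alpha_k=\min\{\beta_k,t_k/\|v_k\|\}$, where $t_k/0=\infty$.
3. Find the least integer $\ell\ge0$ such that $\alpha_k=\lambda^\ell\bar\alpha_k$ satisfies
$$
f(\Psi(x_k-\alpha_kv_k))\le f(x_k)-\sigma\alpha_k\|h_k\|^2+\lambda^{-\ell}\|x_k-\Psi(x_k)\|.
$$
4. Set $x_{k+1}=\Psi(x_k-\alpha_kv_k)$, $s_k=\alpha_k\|v_k\|$ and $S_{k+1}=S_k+s_k^2$.

For example, $\beta_k$ may be a clipped Barzilai–Borwein step. The value $\Psi(x_k)$ serves only to measure infeasibility. Below, $\delta_k=\delta(x_k)$, and $C$ denotes positive constants independent of $k$.

### 4.1 Global Convergence Analysis

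**Theorem 4.1.** The number of backtracking steps is uniformly bounded, $\alpha_k\ge\alpha_*$ for some $\alpha_*>0$, and
$$
\sum_{k\ge0}\big(\|\operatorname{grad}f(\mathrm Px_k)\|^2+\delta_k\big)<\infty .
$$
Hence an iterate with $\|\operatorname{grad}f(\mathrm Px_k)\|\le\epsilon$ and $\delta_k\le\epsilon^2$ occurs within $O(\epsilon^{-2})$ iterations.

*Proof.* By (8) and induction, $\delta_k\le\rho$ and every trial segment lies in $U$. Regard $h$ and $v$ as Lipschitz functions of $x$. On $\mathcal M$ we have $\mathrm D\Psi^2=\mathrm D\Psi$, and so $\langle\nabla(f\circ\Psi),v\rangle=\|h\|^2$. At $x_k$ this identity holds with error $O(\delta_k)$. Also $\|v_k\|\le C\|h_k\|$. The descent lemma for $f\circ\Psi$ now gives, for $\alpha\le\bar\alpha_k$,
$$
f(\Psi(x_k-\alpha v_k))\le f(x_k)-\alpha\|h_k\|^2+C\big(\alpha^2\|h_k\|^2+\delta_k\big).
$$
The test in Step 3 thus holds once $C\lambda^\ell\alpha_+\le1-\sigma$ and $\lambda^{-\ell}\ge2C$. So $\ell$ is uniformly bounded, and
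$$
f(x_{k+1})\le f(x_k)-\sigma\alpha_k\|h_k\|^2+C\delta_k.\tag{9}
$$

The vector $v_k$ differs by $O(\delta_k)$ from a tangent vector at $\mathrm Px_k$. Hence $\delta(x_k-\alpha_kv_k)\le C(\delta_k+s_k^2)$, and
$$
\delta_{k+1}\le C_1(\delta_k^2+s_k^4).\tag{10}
$$
We claim that $\delta_{k+1}\le\frac12\delta_k+Cs_k^4$. There are three cases.

- If $C_1\delta_k\le\frac12$, the claim follows from (10).
- If $s_k\le\delta_k$, then (8) gives $\delta_{k+1}\le4K\delta_k^2\le\frac12\delta_k$.
- Otherwise $s_k>1/(2C_1)$, and $\delta_{k+1}\le1\le(2C_1s_k)^4$.

Since $s_k^2\le1/(1+S_k)\le1$,
$$
\sum_{k<N}s_k^4\le\sum_{k<N}\frac{s_k^2}{1+S_k}\le2\log(1+S_N).
$$
The claim then yields $\sum_{k<N}\delta_k\le C+C\log(1+S_N)$. Summing (9), we obtain
$$
S_N\le C\sum_{k<N}\alpha_k\|h_k\|^2\le C+C\log(1+S_N).
$$
So $S_N$ is bounded. It follows that $t_k$ and $\alpha_k$ are bounded away from zero and that $\sum(\|h_k\|^2+\delta_k)<\infty$.

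On $\mathcal M$, the orthogonal projection of $h$ onto the tangent space is $\operatorname{grad}f$. Hence $\|\operatorname{grad}f(\mathrm Px_k)\|^2\le\|h_k\|^2+C\delta_k$, which completes the proof. ∎

### 4.2 Local Convergence Rate Analysis

Theorem 4.2 assumes the Polyak–Łojasiewicz inequality along the tail of the sequence.

**Theorem 4.2.** Put $e_k=f(\mathrm Px_k)-f_*$. Suppose that $0\le2\mu e_k\le\|\operatorname{grad}f(\mathrm Px_k)\|^2$ for some $f_*$, some $\mu>0$ and all large $k$. Then $e_k$ and $\delta_k$ converge to zero R-linearly.

*Proof.* By (9), $e_{k+1}\le e_k-\sigma\alpha_*\|h_k\|^2+C(\delta_k+\delta_{k+1})$. By (10) and the preceding proof, $\delta_{k+1}=o(\delta_k+\|h_k\|^2)$. Also $2\mu e_k\le\|h_k\|^2+C\delta_k$. For any fixed $b>0$ and all large $k$, these estimates give
$$
e_{k+1}+b\delta_{k+1}\le e_k-\tfrac12\sigma\alpha_*\|h_k\|^2+(C+1)\delta_k\le(1-\mu\sigma\alpha_*)e_k+C_2\delta_k ,
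$$
where $C_2$ does not depend on $b$. With $b=2C_2$, the quantity $e_k+b\delta_k$ contracts by the factor $\max\{1-\mu\sigma\alpha_*,\frac12\}$. ∎

## 5 An example: flag manifolds

Flag manifolds show that lifting is necessary, and that a small lift can suffice. Let $\mathcal M$ be the set of symmetric $n\times n$ matrices with a prescribed spectrum that has $p\ge2$ distinct values $\lambda_1<\dots<\lambda_p$.

**Proposition 5.1.** In the space of symmetric matrices, the least degree of an NS map for $\mathcal M$ is $2p-1$.

*Proof.* The Hermite interpolant with $\psi(\lambda_i)=\lambda_i$ and $\psi'(\lambda_i)=0$ gives an NS map $Y\mapsto\psi(Y)$ of degree at most $2p-1$.

Conversely, let $\Psi$ be an NS map. The conditions of Definition 2.1 survive averaging, so we may assume that $\Psi$ commutes with orthogonal conjugation. It then preserves diagonal matrices. At a diagonal point of $\mathcal M$, its derivative in a diagonal direction is both diagonal and tangent, hence zero.

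Fix the last $n-p$ diagonal entries so that one copy of each $\lambda_i$ remains. The first entry of $\Psi$ becomes a polynomial $\varphi(x_1,\dots,x_p)$ that is symmetric in $x_2,\dots,x_p$. Let $\chi(t)=\prod_i(t-\lambda_i)$. Take $x_1=t$, and let $x_2,\dots,x_p$ be the roots in $s$ of $(\chi(s)-\chi(t))/(s-t)$. Their $j$th elementary symmetric function is a polynomial of degree $j$ in $t$. So $\varphi$ becomes a polynomial $\psi(t)$ of degree at most $\deg\Psi$.

The roots are simple near $t=\lambda_i$, so $\psi(\lambda_i)=\lambda_i$ and $\psi'(\lambda_i)=0$. Thus $\psi(t)-t$ vanishes with slope $-1$ at each $\lambda_i$. It also vanishes between consecutive $\lambda_i$, and so has at least $2p-1$ zeros. ∎

Now lift $Y$ to its spectral projectors $(P_1,\dots,P_p)$, which are polynomials in $Y$. This is a projection model of the flag manifold [22]. On tuples of symmetric matrices, define
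$$
\Psi_i(Y_1,\dots,Y_p)=Y_i+Y_i^2-\tfrac12(Y_iS+SY_i),\qquad S=\sum_jY_j^2 .
$$
This map fixes $(P_1,\dots,P_p)$. Write $E^{ab}=P_aEP_b$. The derivative of $\Psi_i$ in the direction $(E_1,\dots,E_p)$ has $(a,b)$ block
$$
(\mathbf 1_{i=a}+\mathbf 1_{i=b})\big(E_i^{ab}-\tfrac12E_a^{ab}-\tfrac12E_b^{ab}\big).
$$
The tangent space consists of the tuples with $E_a^{ab}=-E_b^{ab}$ for $a\ne b$ and all other blocks zero. The displayed expression is the orthogonal projection onto this space. So $\Psi$ is an orthogonal cubic NS map for every $p$.

## 6 Conclusion and future work

After an isometric lift, every compact constraint manifold has a cubic Newton–Schulz map, and one application per gradient step suffices for optimization. Agreement with the nearest-point projection up to a quadratic error costs at most one more degree. That degree is unnecessary for homogeneous manifolds and unavoidable for the manifolds excluded by Theorem 3.8.

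It remains to bound the dimension of the lift and to find small lifts for particular applications. It is also open which manifolds, beyond orientable surfaces and homogeneous spaces, carry a metric satisfying Theorem 3.5.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

Let $X$ be the complex Zariski closure of $\mathcal M$. It has pure dimension $d$, and $c$ generates its ideal. The identities $\Pi^2=\Pi$, $\operatorname{trace}\Pi=d$ and $\mathrm Dc\,\Pi=0$ extend to $X$.

The columns of $\Pi$ are therefore vector fields that preserve the ideal of $X$. Their local holomorphic flows preserve $X$, and hence its singular locus. They span a $d$-dimensional space at every point of $X$, while the singular locus has dimension less than $d$. So the singular locus is empty.

The rows of $\mathrm Dc$ thus span the conormal bundle at each point of $X$. Since $X$ is affine, they generate its module of regular sections. The rows of $I-\Pi$ are such sections, so $I-\Pi=A\,\mathrm Dc$ on $X$. Taking real parts of the coefficients makes $A$ real. ∎

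### 7.2 Proof of Lemma 3.2

For a finite tuple $F$ in $\mathcal R$, put $\tau(F)=(\|F\|^2,|dF|^2)\in\mathcal R\oplus\mathcal S$. These pairs form a convex cone $\mathcal C$. Call $F$ *spherical* if $\|F\|^2=1$. For spherical $F$ and $a\in\mathcal R$,
$$
\tau(aF^{\otimes m})=\big(a^2,\ (da)^2+m\,a^2|dF|^2\big).\tag{11}
$$
Let $F_0=(1,x)/\sqrt2$ and $g_0=|dF_0|^2$. The tuple $F_0$ is spherical, and the components of $F_0^{\otimes m}$ span $\mathcal R_m$.

**Step 1: $(1,g_0)$ is algebraically interior to $\mathcal C$.** Associate with a symmetric kernel $\kappa\in\mathcal R\otimes\mathcal R$ the pair $(\kappa(x,x),\,d_xd_z\kappa|_{z=x})$. The kernel $\langle F(x),F(z)\rangle$ gives $\tau(F)$. The kernels
$$
\tfrac12\big(r(x)+r(z)\big)\qquad\text{and}\qquad-\tfrac14\big(a(x)+a(z)\big)\big(b(x)-b(z)\big)^2
$$
give $(r,0)$ and $(0,a\,(db)^2)$. By polarization, every $(r,h)\in\mathcal R\oplus\mathcal S$ comes from a symmetric kernel $\kappa\in\mathcal R_m\otimes\mathcal R_m$ for some $m\ge1$.

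In a basis of $\mathcal R_m$, the kernel $\langle F_0(x),F_0(z)\rangle^m$ has a positive definite coefficient matrix. It remains positive definite after adding $\varepsilon\kappa$ with $|\varepsilon|$ small. Factoring this matrix gives
$$
(1,mg_0)+\varepsilon(r,h)\in\mathcal C.\tag{12}
$$
Dividing by $m$ and adding $(1-1/m,0)\in\mathcal C$ proves the assertion.

Fix $\varepsilon\in(0,\frac12)$ such that $g-2\varepsilon g_0$ is positive definite. We will show that
$$
(1-\varepsilon,\ g-\varepsilon g_0)\in\mathcal C.\tag{13}
$$
Suppose not. By Lemma 2.2(ii), there is a linear functional $L(r,h)=L_0(r)+L_1(h)$ that is nonnegative on $\mathcal C$, positive at $(1,g_0)$, and nonpositive at the pair in (13).

**Step 2: $L_1$ is continuous in the uniform norm.** Apply $L$ to (11) and let $m\to\infty$. This gives $L_1(a^2|dF|^2)\ge0$ for spherical $F$. Applying Lemma 2.2(i) to $t\pm a$ with $t>\|a\|_\infty$, we obtain
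$$
|L_1(a|dF|^2)|\le\|a\|_\infty\,L_1(|dF|^2).
$$
By (12) with $r=0$, every $h\in\mathcal S$ is a linear combination of tensors $|dF|^2$ with $F$ spherical. Hence $|L_1(ah)|\le C_h\|a\|_\infty$ for all $a\in\mathcal R$.

Let $\xi_i$ be the columns of the projector (2). Every $h\in\mathcal S$ equals $\sum h(\xi_i,\xi_l)\,dx_i\,dx_l$, and these coefficients lie in $\mathcal R$. Therefore $|L_1(h)|\le C\|h\|_\infty$.

**Step 3: $L_1(a^2(d\varphi)^2)\ge0$ for all $a,\varphi\in\mathcal R$.** The bilinear form $B(u,v)=L_0(uv)+L_1(du\,dv)$ on $\mathcal R$ is positive semidefinite. For small $\eta>0$, Lemma 2.2(i) gives a spherical $F$ with $\eta a$ and $\eta\varphi$ among its components. Then $\eta^{j+2}a^2\varphi^j$ is a component of $F^{\otimes(j+2)}$, so
$$
B(a^2\varphi^j,a^2\varphi^j)\le\eta^{-2j-4}\big(L_0(1)+(j+2)L_1(|dF|^2)\big).
$$
The Cauchy–Schwarz inequality yields
$$
|L_0(a^2\varphi^j)|=|B(a^2\varphi^j,1)|\le C^{j+1}.\tag{14}
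$$

Fix $\omega>0$. Put $E_N=\sum_{j\le N}(\mathrm i\omega\varphi)^j/j!$ and $G_N=(\operatorname{Re}aE_N,\operatorname{Im}aE_N)$. Since $|e^{\mathrm i\omega\varphi}|=1$,
$$
|E_N|^2=1+\sum_{j=N+1}^{2N}\gamma_{Nj}\varphi^j,\qquad|\gamma_{Nj}|\le(2\omega)^j/j!.
$$
By (14), $L_0(\|G_N\|^2)\to L_0(a^2)$. Moreover, $|dG_N|^2\to(da)^2+\omega^2a^2(d\varphi)^2$ uniformly. Step 2 and $L(\tau(G_N))\ge0$ give
$$
L_0(a^2)+L_1((da)^2)+\omega^2L_1(a^2(d\varphi)^2)\ge0 .
$$
Letting $\omega\to\infty$ proves the assertion.

**Step 4: conclusion.** Let $h\in\mathcal S$ be positive definite. At each point, $h$ is a combination with positive coefficients of a basis of squares $(d\varphi_i)^2$, with the $\varphi_i$ linear. The coefficients remain positive nearby. A partition of unity gives a finite sum $h=\sum a_i^2(d\varphi_i)^2$ with continuous $a_i$. Approximating the $a_i$ uniformly by polynomials, Steps 2 and 3 give $L_1(h)\ge0$.

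Since $L_0(1)\ge0$, it follows that
$$
L(1-\varepsilon,g-\varepsilon g_0)=L(1-2\varepsilon,g-2\varepsilon g_0)+\varepsilon L(1,g_0)>0 .
$$
This contradicts the choice of $L$ and proves (13).

Write the pair in (13) as $\tau(F')$, and choose $j\ge1$ such that $\mathcal R_j$ contains the components of $F'$. The tuple
$$
F=\Big(F',\ \sqrt{\varepsilon/j}\;F_0^{\otimes j},\ \sqrt{\varepsilon-\varepsilon/j}\Big)
$$
spans $\mathcal R_j$ and satisfies $\tau(F)=(1,g)$. ∎

## References

[1] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] P.-A. Absil, J. Malick. Projection-like retractions on matrix manifolds. *SIAM J. Optim.* 22 (2012).

[3] Å. Björck, C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM J. Numer. Anal.* 8 (1971).

[4] X. Liu, N. Xiao, Y. Yuan. A penalty-free infeasible approach for a class of nonsmooth optimization problems over the Stiefel manifold. *J. Sci. Comput.* 99 (2024).

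[5] A. Javaloy, A. Vergari. An embarrassingly simple way to optimize orthogonal matrices at scale. arXiv:2602.14656.

[6] X. Xiong, B. Gao, P.-A. Absil. A second-order method landing on the Stiefel manifold via Newton–Schulz iteration. arXiv:2605.02838.

[7] Y. Su, W. Huang. An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton–Schulz iteration. arXiv:2608.22774.

[8] R. Zhang. Newton retraction as approximate geodesics on submanifolds. arXiv:2006.14751.

[9] F. Goyens, F. Feppon. The Riemannian landing method: from projected gradient flows to SQP. arXiv:2603.24309.

[10] S. Chen, Y. He, W. Huang. Retractions by alternating projections. arXiv:2605.17384.

[11] N. Xiao, X. Liu, K.-C. Toh. Dissolving constraints for Riemannian optimization. *Math. Oper. Res.* 49 (2024).

[12] S. Ulm. On iterative methods with successive approximation of the inverse operator (in Russian). *Izv. Akad. Nauk Est. SSR* 16 (1967).

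[13] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954). The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63 (1956).

[14] J. Wahl. On cohomology of the square of an ideal sheaf. *J. Algebraic Geom.* 6 (1997).

[15] D. Bakry, S. Orevkov, M. Zani. Orthogonal polynomials and diffusion operators. *Ann. Fac. Sci. Toulouse Math.* 30 (2021).

[16] K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.* 289 (1991).

[17] A. Barvinok. *A Course in Convexity*. American Mathematical Society, 2002.

[18] Y. Miyaoka, S. Mori. A numerical criterion for uniruledness. *Ann. of Math.* 124 (1986).

[19] F. Mangolte. *Real Algebraic Varieties*. Springer, 2020.

[20] Y. Eliashberg, A. Givental, H. Hofer. Introduction to symplectic field theory. *Geom. Funct. Anal.*, Special Volume (2000).

[21] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79 (1964).

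[22] K. Ye, K. S.-W. Wong, L.-H. Lim. Optimization on flag manifolds. arXiv:1907.00949.
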